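# Worst-Case Size of Exact Perturbations of Linear Programs with Gaussian Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For $n\ge2$ and $m$ at least a constant multiple of $n$, we construct a polytope of bounded Gaussian width with $m$ constraints in $n$ variables. On it, for a standard Gaussian cost, a quadratic perturbation is unlikely to preserve the solution unless its parameter is $O((n/m)^{\lfloor n/2\rfloor})$. The same bound holds for the convexity modulus of every polynomial perturbation of bounded degree that is chosen independently of the cost. For $k$ up to a constant multiple of $n\log(m/n)$, using $k$ Euclidean quadratic perturbations, each centered at the previous solution, divides the worst-case exponent by $k$. These bounds are sharp up to constant factors, one of which multiplies the base $n/m$.

**Key Words:** Linear program, exact perturbation, proximal point method, Gaussian cost, lower bounds.

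## 1. Introduction

This paper asks how large a strongly convex perturbation can be added to the linear program

$$\text{Minimize } p^Tx \qquad \text{subject to } Ax\ge b \tag{1}$$

without changing its solution. Here $A$ is a real $m\times n$ matrix, $n\ge2$, and the feasible set $X$ is nonempty and bounded. Mangasarian (Ref. 1) solves (1) by applying successive over-relaxation (SOR) to the dual of

$$\text{Minimize } \frac{\varepsilon}{2}x^Tx+p^Tx \qquad \text{subject to } Ax\ge b. \tag{2}$$

The method rests on the fact (Ref. 2) that (2) is *exact*, meaning that its solution solves (1), for all $\varepsilon$ up to a positive threshold. A large threshold is desirable because $1/\varepsilon$ is the penalty parameter of the dual problem. In Ref. 1 the parameter is found by trial. The threshold can be expressed through a Lagrange multiplier (Refs. 2-3) or through the vertices of $X$ (Ref. 4), but both expressions require solving (1).

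The threshold can be arbitrarily small when two vertices are nearly tied, so it is natural to fix $X$ and draw $p$ at random. Friedlander, Kubal, Plan and Scott (Ref. 5) take $p$ standard Gaussian. They show that (2) fails with probability at most $\varepsilon R\sqrt n+\varepsilon^2R^2/2$ when the vertices lie on a sphere of radius $R$ about the origin. For general polytopes their bounds depend on the individual normal cones. Friedlander (Ref. 6) treats 0/1 polytopes by an exact change of variables. We show that no inverse polynomial guarantee holds for general polytopes, even if the Hessian and the center of the perturbation are adapted to the constraints.

We also consider repeating (2), with each perturbation centered at the previous solution. This is the proximal point method. Its finite termination on linear programs is classical (Refs. 7-9), and it has been combined with SOR (Ref. 10). The classical bounds on the number of steps depend on a sharpness constant of the particular problem.

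To state the results, let $p$ be standard Gaussian and put $d=\lfloor n/2\rfloor$. Call $X$ *normalized* if it contains the origin and its Gaussian width, defined below, is at most 3. Suppose that $m/n$ exceeds a sufficiently large constant.

(a) There is a normalized $X$ on which a polynomial perturbation of bounded degree, independent of $p$ and with Hessian at least $\varepsilon I$ everywhere, is unlikely to be exact unless $\varepsilon=O((n/m)^d)$.

(b) On the same $X$, $k$ proximal steps from the origin with parameter $\varepsilon$ are unlikely to be exact unless $\varepsilon=O((n/m)^{d/k})$. This holds for $k$ up to a constant multiple of $n\log(m/n)$.

(c) On every normalized $X$, $k$ such steps are exact with probability at least $1/2$ if $\varepsilon\le\frac1{96}\left(\frac{n}{28m}\right)^{d/k}$.

Thus, even with $O(n)$ constraints and a random cost, the parameter in (2) may have to be exponentially small. No other fixed quadratic removes this difficulty, but recentering does.

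Our example uses the folding construction of Ben-Tal and Nemirovski (Ref. 11), with many folds at each stage and with a rounded polygon in place of their disc. Polytopes whose plane projections have order $m^d$ vertices, for fixed $n$, are known from Ref. 12. Flattening a polytope onto such a projection was used in Ref. 13 to produce regularization paths with exponentially many pieces. Many vertices alone do not force a small threshold, as the result of Ref. 5 on spheres shows. Flattening alone does not give (a) either, because the perturbation may have arbitrarily large coefficients in the flattened variables. We overcome this by using the periodicity of those variables along the polygon.

Section 2 gives a sufficient condition for exactness on an arbitrary polytope, and Section 3 constructs the example. Section 4 analyzes repeated quadratic perturbation of the example, and Section 5 treats polynomial perturbations. Section 6 draws the consequences for the choice of parameters.

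Our notation is as follows. The Euclidean norm is $\|\cdot\|$. The Gaussian width of $X$ is $w=\mathbb E\max_{x\in X}g^Tx$, where $g$ is standard Gaussian. A segment of length $a$ has width $a/\sqrt{2\pi}$, so $\operatorname{diam}X\le\sqrt{2\pi}\,w$. For Gaussian $p$, problem (1) almost surely has a unique solution, denoted by $\bar x$. In the plane, $e(\theta)=(\cos\theta,\sin\theta)^T$. Superscripts on vectors are iteration numbers.

## 2. Repeated Perturbation of an Arbitrary Linear Program

We study the following procedure.

**Algorithm 2.1** Choose $x^0\in R^n$ and positive numbers $\varepsilon_1,\dots,\varepsilon_k$. For $j=1,\dots,k$ let $x^j$ solve

$$\text{Minimize } \frac{\varepsilon_j}{2}\|x-x^{j-1}\|^2+p^Tx\qquad\text{subject to } Ax\ge b. \tag{3}$$

Equivalently, $x^j$ is the projection of $x^{j-1}-p/\varepsilon_j$ on $X$. Problem (3) is (2) with cost $p-\varepsilon_jx^{j-1}$, and the method of Ref. 1 corresponds to $k=1$, $x^0=0$.

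In this section $p$ is Gaussian with identity covariance and arbitrary mean $\bar p$. The proof of the first lemma is a Gaussian form of the touching paraboloid argument behind the Alexandrov-Bakelman-Pucci estimate (Ref. 14). Translated normal cones are used in a related way in Refs. 5-6.

**Lemma 2.1** Let $t>0$. With probability at least $1-tw-\pi t^2w^2$ there is a vertex $v$ of $X$ such that

$$p^T(x-v)\ge\frac t2\|x-v\|^2\qquad\text{for all }x\in X. \tag{4}$$

**Proof** For a vertex $v$, let $C_v$ be the set of $y$ for which $v$ minimizes $y^Tx-\frac t2\|x\|^2$ over $X$. This function is concave, so the sets $C_v$ cover $R^n$. Their pairwise intersections lie in hyperplanes.

Expanding the square shows that (4) holds for $p\in C_v-tv$. These translates are disjoint, because (4) makes $v$ the unique solution of (1). If $\gamma$ is the standard Gaussian density, the required probability is therefore at least

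$$\sum_v\int_{C_v}\gamma(y-tv-\bar p)\,dy\ \ge\ \int\min_v\gamma(y-tv-\bar p)\,dy .$$

Fix $v_0\in X$ and substitute $y=g+\bar p+tv_0$. The last integral becomes

$$\mathbb E\exp\min_v\Big(tg^T(v-v_0)-\frac{t^2}2\|v-v_0\|^2\Big).$$

Since $\exp a\ge1+a$, this is at least $1-tw-\frac{t^2}{2}(\operatorname{diam}X)^2\ge 1-tw-\pi t^2w^2$. ☐

We combine the lemma with the usual contraction and termination arguments for proximal steps (Refs. 8-9).

**Theorem 2.1** Let $X$ have $E\ge1$ edges, let $0<\delta<1$, fix $x^0$, and put $R=\max_{x\in X}\|x-x^0\|$. With probability at least $1-\delta$, Algorithm 2.1 gives $x^k=\bar x$ for all $k$ and all parameters satisfying

$$\prod_{j=1}^k\Big(1+\frac{\delta}{16w\varepsilon_j}\Big)\ \ge\ 1+\frac{ER}{4w}. \tag{5}$$

**Proof** Put $t=\delta/(4w)$ and $\sigma=\delta/(2E)$. By Lemma 2.1, (4) fails with probability at most $\delta/2$. For a unit vector $a$, the probability that $|p^Ta|<\sigma$ is at most $\sigma$. So with probability at least $1-\delta$, (4) holds with $v=\bar x$ and every unit edge direction $a$ leaving $v$ has $p^Ta\ge\sigma$.

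For $x\in X$ the vector $x-v$ is a nonnegative combination of these directions. Hence $p^T(x-v)\ge\sigma\|x-v\|$. Averaging this with (4) gives

$$p^T(x-v)\ge\frac t4\|x-v\|\,(\|x-v\|+\beta),\qquad \beta=\frac{2\sigma}t=\frac{4w}E .$$

Let $r_j=\|x^j-v\|$. The optimality condition for (3) gives

$$p^T(x^j-v)\le\varepsilon_j(x^{j-1}-x^j)^T(x^j-v)\le\varepsilon_jr_j(r_{j-1}-r_j).$$

If $r_j>0$, it follows that $r_{j-1}>0$ and

$$\Big(1+\frac t{4\varepsilon_j}\Big)(r_j+\beta)\le r_{j-1}+\beta .$$

If $r_k>0$, multiplying these inequalities shows that the product in (5) is less than $1+R/\beta$. This contradicts (5). ☐

**Remark 2.1** By the upper bound theorem (Ref. 15), an $r$-dimensional polytope with at most $m$ facets has no more edges than the dual of the cyclic $r$-polytope with $m$ vertices. That dual is simple and has at most $2\binom m{\lfloor r/2\rfloor}$ vertices. Since $X$ is bounded we have $m>n$, and so $E\le n\binom md$. Using $n\le3d\le3^d$ and $\binom md\le(3m/d)^d$, we obtain $E\le(27m/n)^d$. If $x^0\in X$ then $R\le\sqrt{2\pi}\,w<4w$, and the right side of (5) is at most $(28m/n)^d$.

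## 3. Construction of the Linear Program

Fix an integer $D\ge2$, which will bound the degree of the perturbation, and fix $0<\delta<1$. Put

$$L=\lceil4/\delta\rceil,\qquad J=(D+5)L^2,\qquad M=\sqrt{2\log(8/\delta)} .$$

Let $m\ge J^3n$, and let $K$ be the least multiple of $2J$ with $K\ge m/n$. Put

$$N=K^d\ge(m/n)^d,\qquad \alpha_j=\frac{2\pi}{K^j},\qquad\alpha=\alpha_d,\qquad\rho=\frac1{\cos(\alpha/2)} .$$

Note that $1<\rho\le1+\alpha^2/2<1.1$.

Let $B$ be the regular $J$-gon inscribed in the unit circle whose outer edge normals are $e(2\pi l/J)$, $l=1,\dots,J$. Write $h(\theta)=\max_{z\in B}e(\theta)^Tz$, and let $s(\theta)$ be the maximizing vertex when it is unique. Define

$$\Pi=\{z\in R^2\mid e(\theta)^Tz\le h(\theta)+1\text{ for all multiples }\theta\text{ of }\alpha\}.$$

This is the sum of $B$ and a regular $N$-gon circumscribed about the unit circle. Its vertices are

$$z_i=s(\varphi_i)+\rho\,e(\varphi_i),\qquad\varphi_i=(i+\tfrac12)\alpha ,$$

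with indices taken modulo $N$. The outer normal cone at $z_i$ is spanned by $e(i\alpha)$ and $e((i+1)\alpha)$. The vertices lie on $J$ circular arcs, one about each vertex of $B$.

To describe $\Pi$ with few inequalities, let $f_0(\theta)=\theta$, and for $j\ge1$ let $f_j(\theta)\in[0,\alpha_j]$ be the distance from $\theta$ to the nearest multiple of $2\alpha_j$. Then $f_j\circ f_{j-1}=f_j$.

The variables are $\xi_0,\dots,\xi_{d-1}\in R^2$ and, if $n$ is odd, a scalar $\zeta\ge0$. If $n$ is even, read $\zeta$ as 0. Define

$$\lambda_0(\theta)=e(\theta)^T\xi_0-h(\theta),\qquad\lambda_j(\theta)=e(\theta)^T\xi_j\quad(0<j<d),\qquad\lambda_d(\theta)=1-\zeta ,$$

and impose the linear inequalities

$$\lambda_{j-1}(i\alpha_j)\le\lambda_j(f_j(i\alpha_j)),\qquad i=0,\dots,K,\quad j=1,\dots,d. \tag{6}$$

Counting $\zeta\ge0$, there are at most $d(K+1)+1\le m$ inequalities. We repeat some of them to obtain exactly $m$. Let $Y\subset R^n$ be the solution set, and write its points as $(\xi_0,y)$.

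**Lemma 3.1** The set $Y$ is bounded, contains the origin, and has a point satisfying all its inequalities strictly. Its projection on the $\xi_0$-plane is $\Pi$. Exactly one point $(z_i,y_i)$ of $Y$ lies over $z_i$, and $y_i$ depends only on $i$ modulo $2N/K$.

**Proof** Let $0<j<d$ and $\theta\in[i\alpha_j,(i+1)\alpha_j]$ with $0\le i<K$. Then $e(\theta)$ is a nonnegative combination of its values at the two endpoints. Since $f_j$ is an isometry on this interval, $e(f_j(\theta))$ is the same combination of its endpoint values. For $j=1$ so is $h(\theta)$, because $J$ divides $K$. Thus (6) implies $\lambda_{j-1}(\theta)\le\lambda_j(f_j(\theta))$ on all of $[0,\alpha_{j-1}]$.

Each $f_j$ maps multiples of $\alpha$ to multiples of $\alpha$. Hence, for every multiple $\theta\in[0,2\pi]$ of $\alpha$,

$$\lambda_0(\theta)\le\lambda_1(f_1(\theta))\le\dots\le\lambda_d(f_d(\theta))=1-\zeta\le1. \tag{7}$$

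Therefore $\xi_0\in\Pi$ and $\zeta$ is bounded. Taking $\theta=0$ and $\theta=\alpha_j$ in (7) bounds two independent linear functions of $\xi_j$ from both sides. So $Y$ is bounded.

If $\xi_0=z_i$, equality holds throughout (7) for $\theta=\varphi_i\pm\alpha/2$. The images of these two angles under $f_j$ are $f_j(\varphi_i)\pm\alpha/2$ in some order. This forces

$$\xi_j=\rho\,e(f_j(\varphi_i))\quad(0<j<d),\qquad\zeta=0. \tag{8}$$

Conversely, at the point given by $\xi_0=z_i$ and (8), we have $\lambda_j(\theta)\le\rho\cos(\theta-f_j(\varphi_i))$ for $0\le j<d$, with equality when $j>0$. For $j\ge1$ the function $f_j$ is 1-Lipschitz and $2\pi$-periodic, so

$$\cos(\theta-\varphi)\le\cos(f_j(\theta)-f_j(\varphi))\qquad\text{for all }\theta,\varphi.$$

This gives (6) for $j<d$. For $j=d$, the angle $f_{d-1}(\varphi_i)$ is an odd multiple of $\alpha/2$, so the left side of (6) is at most $\rho\cos(\alpha/2)=1$. Every vertex of $\Pi$ therefore has exactly one point of $Y$ over it, and the projection is $\Pi$.

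Increasing $i$ by $2N/K$ increases $\varphi_i$ by $2\alpha_1$ and leaves (8) unchanged. Finally, the origin is feasible, and all inequalities are strict at $\xi_0=0$, $\xi_j=4^{j-d}e(0)$ for $0<j<d$, with $\zeta=1/2$ if $n$ is odd. ☐

The feasible set of our example is

$$X=\{(\xi_0,\eta y)\mid(\xi_0,y)\in Y\} \tag{9}$$

for a small $\eta>0$ that we now choose. Put $v_i=(z_i,\eta y_i)$ and $\Delta=\eta\max_Y\|y\|$. The sets $X$ and $\Pi\times\{0\}$ are within Hausdorff distance $\Delta$.

From now on $p$ is standard Gaussian. Let $p'$ consist of its first two components, and write $p'=-\|p'\|e(\theta_p)$. The angle $\theta_p$ is uniform. So the index $i(p)$ defined by $|\theta_p-\varphi_{i(p)}|<\alpha/2$ is uniform modulo $N$. Call $p$ *regular* if

$$\|p'\|\le M,\qquad\Delta(1+\|p\|)\le N^{-3},\qquad \bar x=v_{i(p)}. \tag{10}$$

The first condition fails with probability $\delta/8$. By Lemma 3.1, the cost $(p',0)$ has a unique minimizer on $Y$, lying over $z_{i(p)}$. This point remains the unique minimizer under small changes of the cost. Hence, for almost every $p$, the other two conditions hold once $\eta$ is small. Also $w\le(1+\rho)\sqrt{\pi/2}+\Delta\sqrt n$.

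We fix $\eta$ so small that $w\le3$ and $p$ is regular with probability at least $1-\delta/4$. Then $X$ is normalized, and its constraints satisfy the Slater condition used in Ref. 1.

Both lower bounds use the following elementary fact.

**Lemma 3.2** There is a $\kappa\in(0,1)$, depending only on $D$ and $J$, with the following property. For every nonzero real trigonometric polynomial $F$ of degree at most $D$, the set $\{\theta\mid |F(\theta)|\le\kappa\max|F|\}$ occupies at most a fraction $J^{-2}$ of the circle. It contains at most $rJ^{-2}+4D$ of any $r$ points equally spaced around the circle.

**Proof** Normalize so that $\max|F|=1$. If no $\kappa$ gave the first assertion, a sequence of such polynomials would converge uniformly to a nonzero trigonometric polynomial whose zero set has positive measure. This is impossible.

The function $F^2-\kappa^2$ has at most $4D$ zeros, so the set consists of at most $4D$ arcs. An arc of length $a$ contains at most $ra/(2\pi)+1$ of the points. This gives the second assertion. ☐

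## 4. Repeated Perturbation of the Example

We now prove a converse to Theorem 2.1. In the plane, a step is exact only if it leaves the iterate nearly aligned with the center of the optimal arc, in the direction of the cost. Each step can reduce the misalignment by at most a factor $1+O(1/\varepsilon_j)$.

**Theorem 4.1** There is a constant $C$, depending only on $D$ and $\delta$, with the following property. Let $m\ge Cn$, let $X$ be the set (9), and fix $x^0\in X$. With probability at least $1-\delta$, Algorithm 2.1 gives $x^k\ne\bar x$ for all $k$ and all parameters satisfying

$$\prod_{j=1}^k\Big(1+\frac C{\varepsilon_j}\Big)\le\frac1C\Big(\frac mn\Big)^d. \tag{11}$$

In particular, $k$ and the parameters may depend on $p$.

**Proof** Let $p$ be regular and let (11) hold with $C\ge1$. Then $\sum_j1/\varepsilon_j\le N$.

We first reduce to the plane. Let $z^0\in\Pi$ consist of the first two components of $x^0$, and let $z^j$ be the projection of $z^{j-1}-p'/\varepsilon_j$ on $\Pi$. The points $\tilde x^j=(z^j,0)$ are the iterates of Algorithm 2.1 on $\Pi\times\{0\}$. The vectors

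$$\mu=x^{j-1}-p/\varepsilon_j-x^j,\qquad\tilde\mu=\tilde x^{j-1}-p/\varepsilon_j-\tilde x^j$$

are outer normals to the respective sets at $x^j$ and $\tilde x^j$. Both have length at most $\|p\|/\varepsilon_j$, because the previous iterates are feasible. The bound on the Hausdorff distance gives

$$(\mu-\tilde\mu)^T(x^j-\tilde x^j)\ge-\Delta(\|\mu\|+\|\tilde\mu\|).$$

Since $x^{j-1}-\tilde x^{j-1}=(x^j-\tilde x^j)+(\mu-\tilde\mu)$, it follows that

$$\|x^j-\tilde x^j\|^2\le\|x^{j-1}-\tilde x^{j-1}\|^2+4\Delta\|p\|/\varepsilon_j .$$

Summing and using (10), we obtain

$$\|x^k-\tilde x^k\|^2\le\Delta^2+4\Delta\|p\|N\le\alpha^2. \tag{12}$$

Next we estimate one step in the plane. Write

$$e=e(\theta_p),\qquad\tau=e(\theta_p+\pi/2),\qquad s=s(\theta_p),\qquad t_j=\tau^T(z^j-s).$$

The polygon $\Pi$ contains the unit disc about $s$ and lies in the half-plane $e^T(z-s)\le\rho$. The vector

$$\nu=z^{j-1}+\|p'\|e/\varepsilon_j-z^j$$

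is an outer normal to $\Pi$ at $z^j$. It satisfies $\|\nu\|\le M/\varepsilon_j$ and $\tau^T\nu=t_{j-1}-t_j$.

Suppose $\nu\ne0$ and write $\nu/\|\nu\|=e\cos\chi+\tau\sin\chi$. The inequality $\nu^T(z^{j-1}-z^j)\le0$ reads $\|\nu\|^2\le\|p'\|\,\nu^Te/\varepsilon_j$, so $\cos\chi>0$. Applying the normal inequality to the point $s+\nu/\|\nu\|$ of $\Pi$ gives

$$1\le\frac{\nu^T(z^j-s)}{\|\nu\|}\le\rho\cos\chi+|t_j\sin\chi|\le\rho-\tfrac12\sin^2\chi+|t_j\sin\chi| .$$

Hence $|\sin\chi|\le2|t_j|+\sqrt{2(\rho-1)}\le2(|t_j|+\alpha)$. Therefore

$$|t_{j-1}|+\alpha\le\Big(1+\frac{2M}{\varepsilon_j}\Big)(|t_j|+\alpha), \tag{13}$$

and this also holds when $\nu=0$.

Suppose now that $x^k=\bar x=v_{i(p)}$. We have $|\tau^T(z_{i(p)}-s)|\le\tan(\alpha/2)\le\alpha$, so (12) gives $|t_k|\le2\alpha$. If $C\ge2M$, then (13) and (11) give

$$|t_0|\le3\alpha N/C=6\pi/C. \tag{14}$$

It remains to show that (14), which does not involve the parameters, is unlikely. Let $\ell$ be the side length of $B$. All vertices $s$ of $B$ but at most one satisfy $\|z^0-s\|\ge\ell/2$. For each such $s$ apply Lemma 3.2 to $F(\theta)=e(\theta+\pi/2)^T(z^0-s)$. An exceptional vertex equals $s(\theta_p)$ with probability $1/J$. Thus $|t_0|\le\kappa\ell/2$ has probability at most $1/J+J\cdot J^{-2}\le\delta/2$.

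Take $C=\max\{J^3,2M,12\pi/(\kappa\ell)\}$. Then, with probability at least $1-3\delta/4$, the cost $p$ is regular and (14) is false. ☐

## 5. More General Perturbations

The SOR algorithm in Section 2 of Ref. 1 allows any positive definite Hessian, and Ref. 2 allows nonquadratic perturbations. We therefore consider

$$\text{Minimize } p^Tx+q(x)\qquad\text{subject to }x\in X. \tag{15}$$

The function $q$ may be designed with full knowledge of $X$, but it does not depend on $p$. No upper bound is placed on its coefficients.

If (15) is exact at two nearby vertices, then $q$ takes almost equal values at them. The next lemma shows that this cannot happen all along many of the circles carrying the vertices of $\Pi$. It involves two unrelated polynomials, which allows for an arbitrary effect of the variables $y$.

**Lemma 5.1** There is a $c>0$, depending only on $D$ and $J$, with the following property. Let $P$ and $P_+$ be polynomials on $R^2$ of degree at most $D$, with $\nabla^2P\succeq\varepsilon I$ everywhere and $\varepsilon>0$. Let $0<\psi\le c$ and $1\le r\le1+c$. Then the functions

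$$F_s(\theta)=P_+(s+r\,e(\theta+\psi))-P(s+r\,e(\theta))$$

satisfy $\max|F_s|\ge c\,\varepsilon\psi$ for all but at most $D+2$ vertices $s$ of $B$.

**Proof** Otherwise there is a sequence of such data with $\psi\to0$ and $r\to1$, along which $\max|F_s|=o(\varepsilon\psi)$ for a fixed set of $D+3$ vertices. Fix one of them, $s$. At least $D+1$ of the others differ from $-s$. Let $s'$ be any of these.

The circles of radius $r$ about $s$ and $s'$ meet in two points, which tend to $0$ and $s+s'$. Let $U$ be the rotation through $-\psi$. At either intersection point $z$, the value $P_+(z)$ is within $o(\varepsilon\psi)$ of both

$$P(s+U(z-s))\qquad\text{and}\qquad P(s'+U(z-s')).$$

The two arguments differ by $u=(I-U)(s-s')$, which does not depend on $z$. Hence there are points $a_0\to0$ and $a_1\to s+s'$ such that

$$[P(a_1+u)-P(a_1)]-[P(a_0+u)-P(a_0)]=o(\varepsilon\psi). \tag{16}$$

The left side is unchanged if we delete the constant and linear terms of $P$. Let $H$ be the largest absolute value of a remaining coefficient, so that $H\ge\varepsilon/2$. Along a subsequence, the remaining polynomial divided by $H$ converges to a nonzero convex polynomial $G$ of degree at most $D$, with $G(0)=0$ and $\nabla G(0)=0$. This limit does not depend on $s'$.

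The vector $u/\psi$ tends to a nonzero vector orthogonal to $s-s'$, that is, to a nonzero multiple of $s+s'$. Dividing (16) by $H\psi$ and passing to the limit gives

$$\nabla G(s+s')^T(s+s')=0 .$$

By convexity, $G$ vanishes on the segment from $0$ to $s+s'$, and hence on the whole line through these points. Distinct choices of $s'$ give distinct lines, since $s'$ is the reflection of $s$ in the line. So $G$ vanishes on $D+1$ lines, which is impossible for a nonzero polynomial of degree at most $D$. ☐

**Theorem 5.1** There is a constant $C$, depending only on $D$ and $\delta$, with the following property. Let $m\ge Cn$ and let $X$ be the set (9). Let $q$ be any fixed polynomial of degree at most $D$ with $\nabla^2q\succeq\varepsilon I$ on $R^n$, where

$$\varepsilon\ge C\,(n/m)^d .$$

Then the solution of (15) solves (1) with probability at most $\delta$.

**Proof** Let $S$ be the set of indices $i$ such that $v_i$ solves (15) for some regular $p$ with $i(p)=i$. Since $i(p)$ is uniform, the probability in question is at most $\delta/4+|S|/N$. It suffices to prove that $|S|\le2N/L$.

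Fix an integer $l$ with $1\le l<L$. We count the indices $i$ for which both $i$ and $i+l$ belong to $S$. At most $JL\le N/J$ indices have $s(\varphi_i)\ne s(\varphi_{i+l})$. Consider any other such pair, and take a regular $p$ that witnesses $i\in S$. Then

$$
\begin{aligned}
q(v_i)-q(v_{i+l})&\le p^T(v_{i+l}-v_i)\\
&\le M\rho\,\big(1-\cos(\theta_p-\varphi_{i+l})\big)+2\Delta\|p\|\ \le\ ML^2\alpha^2 .
\end{aligned}
$$

The last step uses (10) and the fact that $\theta_p$ is within angle $L\alpha$ of $\varphi_{i+l}$. Exchanging the roles of the two indices gives

$$|q(v_{i+l})-q(v_i)|\le ML^2\alpha^2. \tag{17}$$

Now restrict $i$ to one residue class modulo $2N/K$. The class has $K/2$ members, and their angles $\varphi_i$ are equally spaced. Each vertex of $B$ equals $s(\varphi_i)$ for exactly $K/(2J)$ of them. By Lemma 3.1, the two polynomials

$$P(z)=q(z,\eta y_i),\qquad P_+(z)=q(z,\eta y_{i+l})$$

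are the same for every member of the class.

Apply Lemma 5.1 to these polynomials with $r=\rho$ and $\psi=l\alpha$. Its hypotheses hold when $C$ is large, since $\alpha\le2\pi/C$. Apart from at most $D+2$ exceptional vertices $s$, we have $\max|F_s|\ge c\varepsilon\alpha$. If $s(\varphi_i)=s(\varphi_{i+l})=s$, then

$$q(v_{i+l})-q(v_i)=F_s(\varphi_i).$$

Take $C\ge2\pi ML^2/(\kappa c)$. Since $\varepsilon\ge C/N$, inequality (17) implies $|F_s(\varphi_i)|\le\kappa\max|F_s|$ whenever $s$ is not exceptional. By Lemma 3.2, this holds for at most $K/(2J^2)+4D$ members of the class. The class therefore contributes at most

$$(D+2)\frac K{2J}+J\Big(\frac K{2J^2}+4D\Big)\le(D+4)\frac K{2J}$$

indices, where we used $8DJ^2\le J^3\le K$.

Sum over the $2N/K$ classes and add the indices set aside at the start. At most $(D+5)N/J=N/L^2$ indices $i$ have both $i$ and $i+l$ in $S$. Summing over $l$, at most $N/L$ members of $S$ are followed by another member at cyclic distance less than $L$. At most $N/L$ members are followed by a gap of $L$ or more, because the gaps sum to $N$. Hence $|S|\le2N/L\le\delta N/2$. ☐

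**Remark 5.1** The case $D=2$ covers $q(x)=\frac12(x-a)^TQ(x-a)$ for every center $a\in R^n$ and every symmetric matrix $Q\succeq\varepsilon I$, however ill-conditioned.

## 6. Choice of the Perturbation Parameters

For given $m$ and $n$, call $\varepsilon_1,\dots,\varepsilon_k$ *adequate* if, on every normalized $X$, Algorithm 2.1 with $x^0=0$ gives $x^k=\bar x$ with probability at least $1/2$ for standard Gaussian $p$.

**Theorem 6.1** There is an absolute constant $C$ such that the following hold for $n\ge2$ and $m\ge Cn$.

(a) The parameters are adequate if $\sum_j\log(1+1/\varepsilon_j)\ge Cn\log(m/n)$. They are adequate only if this sum is at least $C^{-1}n\log(m/n)$.

(b) Equal parameters $\varepsilon_j=\varepsilon$ are adequate if $\varepsilon\le\frac1{96}\left(\frac n{28m}\right)^{d/k}$. When $k\le C^{-1}n\log(m/n)$, they are adequate only if $\varepsilon\le C\left(\frac nm\right)^{d/k}$.

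**Proof** A one-point set $X$ is trivial. For the other normalized sets, Theorem 2.1 with $\delta=1/2$ and Remark 2.1 show that

$$\prod_j\Big(1+\frac1{96\varepsilon_j}\Big)\ge\Big(\frac{28m}n\Big)^d \tag{18}$$

is sufficient. Let $C_0$ be the constant of Theorem 4.1 for $D=2$ and $\delta=1/3$. That theorem shows that

$$\prod_j\Big(1+\frac{C_0}{\varepsilon_j}\Big)>\frac1{C_0}\Big(\frac mn\Big)^d \tag{19}$$

is necessary.

For (a), take logarithms in (18) and (19), and take $C$ large enough that $m/n\ge\max\{28,C_0^2\}$. Then use $n/3\le d\le n/2$ and the inequality $\log(1+at)\le a\log(1+t)$, valid for $a\ge1$ and $t\ge0$.

The first assertion of (b) follows from (18). For the second, if $C$ is large then the restriction on $k$ ensures $(m/n)^{d/k}\ge2C_0$. Now (19) gives $1+C_0/\varepsilon>(m/n)^{d/k}/C_0$, and hence $\varepsilon\le2C_0^2(n/m)^{d/k}$. ☐

We close with some observations on these results.

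(i) For fixed $n$ and $k$, the largest adequate common parameter has exact order $m^{-\lfloor n/2\rfloor/k}$ as $m\to\infty$.

(ii) By Theorems 5.1 and 6.1, replacing the perturbation in (2) by the best cost-independent polynomial of bounded degree improves the worst-case convexity modulus by at most a constant times $28^{\lfloor n/2\rfloor}$. The exponent of $m$ is unchanged.

(iii) With $\varepsilon_j=1$, the worst-case number of quadratic programs needed has order $n\log(m/n)$. The upper bound holds however ill-conditioned $A$ and $b$ may be.

(iv) We count quadratic programs solved exactly, not SOR sweeps. The results do not apply to the test problems of Ref. 1, where the cost is constructed from $A$.

(v) The set (9) has real data and is thin in all but two directions. We do not know whether the threshold can be exponentially small, for $m$ polynomial in $n$, when a normalized $X$ also contains a ball of inverse polynomial radius.
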